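\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{specialcase}{Special Case}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\renewcommand{\thesection}{\Roman{section}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\aeq}{a_{\rm eq}}
\newcommand{\rect}[1]{\llbracket #1 \rrbracket}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}

\title{\bf Approximating Minimal Attractive Sets\\ by Equilibria of Lifted Embedding Systems}
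\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abate and Coogan showed that equilibria of a monotone embedding system describe robustly forward invariant and attractive hyperrectangles for a system with disturbances. These can be much larger than the attractor they enclose. We close this gap by lifting the state through a fixed list of linear and quadratic functions. Consider a Lipschitz system of speed at most one on the unit cube of $\R^n$, and a compact initial set from which some solution stays in the cube. We construct a monotone embedding system of dimension $O(\delta^{-n}\eps^{1-n})$ with an equilibrium whose set is invariant and attractive for solutions in the cube. This set lies between the minimal uniformly attractive set and that of the system with state errors $\delta$ and velocity errors $\eps$. For fixed $n\ge2$, the order of the dimension is optimal among liftings, continuous or not, that must serve all such systems regardless of Lipschitz constant. Under the hypothesis of Abate and Coogan, the new sets lie inside their hyperrectangle and converge to the minimal set. For diagonally dominant networks on an invariant cube, with bounded degree, rates and derivatives, a dimension linear in $n$ gives any fixed accuracy in each coordinate.
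\end{abstract}

\section{Introduction}

A set that traps and attracts the trajectories of a disturbed system certifies safety for all time, and smaller sets certify more. Mixed-monotonicity gives a dynamical way to find such sets. An $n$-dimensional system with disturbances is embedded in a monotone $2n$-dimensional system without disturbances, whose states are hyperrectangles. Abate and Coogan \cite[Thm.~1]{AC20} proved that an embedding trajectory that initially moves inward consists of robustly forward invariant hyperrectangles and converges to an equilibrium, whose hyperrectangle is invariant and attractive. A suitable initial point need not exist, however, and the theorem does not bound the distance from the limit to the true attractor.

Later work enlarges the class of sets. The best decomposition function is identified in \cite{ADC}. Linear changes of coordinates are treated in \cite{AC22,HJC}, and periodic embedding trajectories in \cite{AC22}. Building on \cite{HB,SS}, linear liftings certify invariant polytopes in \cite{HC24}, and \cite{GHC} ensures that extra auxiliary variables do not worsen the bounds. Closest to our setting is \cite{HC25}, which encloses reachable sets using nonlinear constraints and notes that the tight offset dynamics are monotone, assuming that faces vary in a Lipschitz manner. These results establish that the computed sets are valid. To our knowledge, none shows that they approach the attractor of a nonlinear system, or determines how many auxiliary variables that would take.

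Convergent approximations are known outside this framework. Subdivision methods \cite{DH,Gr} cover attractors by cells, but the covers need not be invariant in continuous time. Converse barrier theorems \cite{Ra,Liu} and, for systems without inputs, sum-of-squares methods \cite{JP,Sch} give invariant sublevel sets of a function that is found anew for each system. Size bounds for finite abstractions of discrete-time systems appear in \cite{DG}.

In this paper the auxiliary variables are fixed before the dynamics are known, and only their bounds evolve. We work with Lipschitz systems of speed at most one on the unit cube, and with initial sets from which some solution remains in the cube. Our main result retains all three conclusions of \cite[Thm.~1]{AC20}, constructs the initial point instead of assuming it, and adds an accuracy guarantee: the limit set lies inside the minimal attractive set of a slightly perturbed system. A stopping test gives the same guarantee after a time bounded independently of the dynamics.

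Our second result is a matching lower bound. It holds for arbitrary real-valued auxiliary variables and any valid rule for propagating their bounds, provided that the same variables must serve every system in the class. The optimal dimension is exponential in $n$, so our third result identifies a class of networks for which coordinatewise accuracy is much cheaper.

Thus, in the setting just described, we show that:
(a) $O(\delta^{-n}\eps^{1-n})$ linear and quadratic variables suffice for state and velocity tolerances $\delta$ and $\eps$;
(b) for $n\geq 2$ and small tolerances, no dynamics-independent lifting achieves a smaller order when no common Lipschitz bound is imposed; and
(c) $O(n)$ variables give any fixed coordinatewise accuracy for diagonally dominant networks on an invariant cube with bounded degree, rates and derivatives.

\section{Notation}

We write $|\cdot|$ for the Euclidean norm, $B$ for its closed unit ball, and $B(x,r):=x+rB$. The Hausdorff distance is $d_H$, the componentwise order is $\preceq$, and $\one$ is the vector of ones. A vector field $e$ on $\R^N$ is \emph{cooperative} if $e_i(a)$ is nondecreasing in $a_j$ whenever $j\ne i$. A curve $b:[0,\infty)\to\R^N$ is \emph{upper Lipschitz} if, for some $C$, $b(t)\preceq b(s)+C(t-s)\one$ for all $s\le t$. Such a curve may jump downward. Finally,
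\[
D^-f(t):=\limsup_{h\downarrow0}\frac{f(t)-f(t-h)}{h}.
\]

\section{Preliminaries on Invariant and Attractive Sets}\label{sec:prelim}

We study the system
\begin{equation}\label{sys}
\dot x=F(x,w),\qquad x\in\X,\quad w\in\W,
\end{equation}
where $F$ is Lipschitz, $\W\subset\R^m$ is nonempty and compact, $\X\subset\R^n$ is a compact hyperrectangle with nonempty interior, and inputs are piecewise continuous. After scaling the coordinates and time, we assume
\begin{equation}\label{norm}
\X=[0,1]^n,\qquad |F|\le1 .
\end{equation}
Let $L$ satisfy $|F(x,w)-F(x',w)|\le L\|x-x'\|_\infty$.

As in \cite{AC20}, a solution exists only while it stays in $\X$. The system is \emph{forward complete} if all solutions exist for all $t\geq0$. The set of states reached at time $t$ from $K\subseteq\X$ is $R(t;K)$.

\begin{definition}
A closed set $A\subseteq\X$ is \emph{robustly forward invariant} if $R(t;A)\subseteq A$ for all $t\ge0$. It is \emph{uniformly attractive from $K$} if, for each $r>0$, $R(t;K)\subseteq A+rB$ for all large $t$.
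\end{definition}

If the system is forward complete, or $A$ avoids the boundary of $\X$, then solutions from an invariant set $A$ exist and stay in $A$ for all time. Uniform attractivity implies the attractivity used in \cite{AC20}. By compactness, the smallest closed set that is uniformly attractive from $K$ is the \emph{minimal attractive set}
\begin{equation}\label{omega}
\Omega(K):=\bigcap_{T\ge0}\cl\bigcup_{t\ge T}R(t;K).
\end{equation}

Suppose for the moment that $\W=[\underline w,\overline w]$. A \emph{decomposition function} is a locally Lipschitz map $d(x,w,\widehat x,\widehat w)$ with $d(x,w,x,w)=F(x,w)$, such that $d_i$ is nondecreasing in $w$ and in $x_j$ for $j\neq i$, and nonincreasing in $\widehat x$ and $\widehat w$. The result we improve is the following.

\begin{proposition}[{\cite[Thm.~1 and Lem.~2]{AC20}}]\label{prop:AC}
Consider a solution of
\begin{equation}\label{boxsys}
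\dot x=d(x,\underline w,\widehat x,\overline w),\qquad
\dot{\widehat x}=d(\widehat x,\overline w,x,\underline w)
\end{equation}
with $x(0)\preceq\widehat x(0)$ and $\dot{\widehat x}(0)\preceq0\preceq\dot x(0)$. The hyperrectangles $[x(t),\widehat x(t)]$ are nested and robustly forward invariant. The solution converges to an equilibrium, and $[x_{\rm eq},\widehat x_{\rm eq}]$ is robustly forward invariant and attractive from $[x(0),\widehat x(0)]$.
\end{proposition}

We measure accuracy by perturbing the dynamics, as is customary in robust stability theory \cite{CLS} and in the numerical analysis of attractors \cite{Gr}.

\begin{definition}
A \emph{$(\delta,\eps)$-solution} is a continuous, piecewise $C^1$ curve $z$ with
\[
\dot z=F(\xi,w)+v,\qquad |\xi-z|\le\delta,\qquad |v|\le\eps,
\]
for some piecewise continuous $\xi(t)\in\X$, $w(t)\in\W$ and $v(t)\in\R^n$. The set reached at time $t$ by $(\delta,\eps)$-solutions starting in $K+\delta B$ is $R_{\delta,\eps}(t;K)$. Using it in \eqref{omega} defines $\Omega_{\delta,\eps}(K)$.
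\end{definition}

Such curves stay in $\X+\delta B$. Let $x$ be the solution of \eqref{sys} with the same input $w$ that starts at the point of $\X$ nearest to $z(0)$. While both exist, Gr\"onwall's inequality gives
\begin{equation}\label{shadow}
|z(t)-x(t)|\le\big(\delta+(L\delta+\eps)t\big)\exp(Lt).
\end{equation}

\section{Embedding Systems for Nonlinear Liftings}

A \emph{lifting} is a map $\phi:\X\to\R^N$. It assigns to each $a\in\R^N$ the set
\[
\rect a:=\{x\in\X\mid a\preceq\phi(x)\},
\]
which shrinks as $a$ increases. In this section $\phi$ is smooth.

The approach of \cite{HB,HC25} moves $a_i$ at the least rate of change of $\phi_i$ on the face $\{x\in\rect a\mid\phi_i(x)=a_i\}$. That rate can be discontinuous or undefined when faces appear and vanish, which we must allow. We therefore replace the constraint by a penalty, in the spirit of exact penalization \cite{Cl}. The function
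\[
P_i(x,a):=\max\Big\{\phi_i(x)-a_i,\ \max_{1\le j\le N}\big(a_j-\phi_j(x)\big)\Big\}
\]
is nonnegative and vanishes exactly on the $i$th face. For $\kappa>0$, the \emph{lifted embedding system} is
\begin{equation}\label{emb}
\dot a_i=e_i(a):=\min_{x\in\X,\ w\in\W}\big\{\nabla\phi_i(x)^TF(x,w)+\kappa P_i(x,a)\big\}.
\end{equation}
The field $e$ is cooperative and $\kappa$-Lipschitz in the maximum norm. Its flow $\Phi^e$ is therefore globally defined. We set $\cS:=\{a\mid 0\preceq e(a)\}$.

\begin{specialcase}\label{sc}
Let $\phi(x)=(x,-x)$ and $\kappa\ge L$, and call the resulting field $e^\square$. Suppose $a=(\underline x,-\overline x)$ with $\emptyset\neq[\underline x,\overline x]\subseteq\X$. Then $P_i(x,a)$ is the maximum-norm distance from $x$ to the $i$th face, so the minimum in \eqref{emb} is attained on that face. This recovers the tight embedding system of \cite{ADC}. For any decomposition function $d$, the monotonicity properties of $d$ give
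\[
\big(d(\underline x,\underline w,\overline x,\overline w),\,-d(\overline x,\overline w,\underline x,\underline w)\big)\preceq e^\square(a).
\]
\end{specialcase}

Trajectories of \eqref{emb} enclose reachable sets, with no condition on the faces.

\begin{proposition}\label{prop:sound}
For all $a\in\R^N$ and $t\ge0$, $R(t;\rect a)\subseteq\rect{\Phi^e(t;a)}$.
\end{proposition}
\begin{proof}
Let $x(t)$ solve \eqref{sys} with $x(0)\in\rect a$, and write $a(t)=\Phi^e(t;a)$. The function $V(t):=\max_j(a_j(t)-\phi_j(x(t)))$ is locally Lipschitz, and $V(0)\le0$. At almost every time with $V>0$, a maximizing index $i$ satisfies
\[
\dot V=e_i(a)-\nabla\phi_i(x)^TF(x,w)\le\kappa P_i(x,a)=\kappa V .
\]
Gr\"onwall's inequality, applied to $\max\{V,0\}$, gives $V\le0$.
\end{proof}

We need the classical comparison principle \cite[Ch.~3]{Sm} for curves that may jump.

\begin{lemma}\label{lem:comp}
Let $e$ be any cooperative field that is $\kappa$-Lipschitz in the maximum norm, and let $\eta\ge0$. Suppose $a$ is $C^1$, $b$ is upper Lipschitz, $b(0)\preceq a(0)$, and
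\[
D^-b_i(t)\le e_i(b(t))-\eta,\qquad \dot a_i(t)\ge e_i(a(t))-\eta
\]
for all $i$ and $t>0$. Then $b(t)\preceq a(t)$ for all $t\geq0$.
\end{lemma}
\begin{proof}
Fix $\tau>0$ and put $f_j(t):=b_j(t)-a_j(t)-\tau\exp(2\kappa t)$. Suppose some $f_j$ is nonnegative at some time, and let $t^*$ be the infimum of such times. The upper Lipschitz bound to the right of $t^*$ gives an index $i$ with $f_i(t^*)\ge0$, so $t^*>0$. The bound to the left gives $f_j(t^*)\le0$ for all $j$. Hence $f_i(t^*)=0$ and $D^-f_i(t^*)\ge0$.

Put $\tau':=\tau\exp(2\kappa t^*)$. At time $t^*$, cooperativity yields $e_i(b)\le e_i(a+\tau'\one)\le e_i(a)+\kappa\tau'$. Thus $D^-f_i(t^*)\le-\kappa\tau'<0$, a contradiction. Now let $\tau\to0$.
\end{proof}

In particular, $\Phi^e$ preserves order. If $a\in\cS$, the constant curve $b=a$ shows that $a\preceq\Phi^e(h;a)$ for $h\geq0$. Trajectories from $\cS$ are therefore nondecreasing and remain in $\cS$. The next lemma supplies an initial point.

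\begin{lemma}\label{lem:init}
For every nonempty compact $K\subseteq\X$, the set $\{a\in\cS\mid K\subseteq\rect a\}$ has a greatest element $a^K$. It is the limit of the solution of
\begin{equation}\label{init}
\dot a_i=\min\{e_i(a),0\},\qquad a_i(0)=\min_K\phi_i .
\end{equation}
\end{lemma}
\begin{proof}
The set contains $-c\one$ for large $c$, because $P_i(x,-c\one)\ge\phi_i(x)+c$. Each of its elements is an equilibrium of \eqref{init} lying below $a(0)$. By Lemma \ref{lem:comp}, the solution stays above all of them. It is nonincreasing, so it converges to an equilibrium of \eqref{init}. This limit lies in $\cS$ and below $a(0)$, so it belongs to the set.
\end{proof}

\section{On Forward Invariance and Minimal Attractive Sets}

We now choose the lifting. Fix $\delta,\eps\in(0,1]$ and put
\[
\rho:=\frac\delta8,\qquad \theta:=\frac{\eps}{100},\qquad
\ell:=\frac{\sqrt n+2}{\rho},\qquad \kappa_0:=\frac{16\ell^3}{\rho\theta^4}.
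\]
Let $Y$ consist of the points of $\X+\delta B$ that have one coordinate in $(\rho/\sqrt n)\Z$ and the other $n-1$ coordinates in $(\theta\rho/\sqrt n)\Z$. The \emph{spherical lifting} has the components
\begin{equation}\label{lift}
x_1,\dots,x_n,\qquad -x_1,\dots,-x_n,\qquad \phi_y(x):=\frac{|x-y|^2}{2\rho}\quad(y\in Y).
\end{equation}
It does not depend on $F$, and its dimension satisfies
\begin{equation}\label{dim}
N=2n+|Y|\le C_n\,\delta^{-n}\eps^{1-n},
\end{equation}
where $C_n$ depends only on $n$. Each set $\rect a$ is a hyperrectangle with finitely many open balls removed.

Envelopes of quadratics with fixed centers come from max-plus methods for Hamilton--Jacobi equations \cite{FM,AGL}, where they approximate value functions at discrete time steps. Here the envelope must be exactly invariant in continuous time, so its normals must also be controlled. Placing the centers only on the walls of a coarse grid saves a factor $1/\eps$, which is needed for optimality.

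We prepare the main theorem with two lemmas, in which lengths, times and the vector $a$ are divided by $\rho$. This leaves velocities and the values of $e$ unchanged and replaces $\kappa$ by $\rho\kappa$. In these units $\rho=1$, $\delta=8$, the set $\X+\delta B$ has diameter at most $\ell$, and $\ell\geq24$. Define
\[
g(r):=\tfrac12r|r|,\qquad \beta(s):=7-s-\tfrac12\dist(s,[1,3])^2\quad(s\ge0).
\]
Both functions are $C^1$, $g$ is increasing, $\beta$ is nonincreasing, and $\phi_y(x)=g(|x-y|)$. On $[0,\ell]$ we have $|\beta|\le\ell^2$ and $|\beta'|\le\ell$, so $g\circ\beta$ is $\ell^3$-Lipschitz there. Since $g'(r)=|r|$,
\begin{equation}\label{gineq}
g(r)-g(r')\ge\tfrac14(r-r')^2\qquad\text{for }r\ge r'.
\end{equation}

The first lemma says that balls centered in $Y$ fill any ball of radius $7$, within $\X$, up to a layer of thickness $\theta^2$.

\begin{lemma}\label{lem:cover}
If $x\in\X$, $z\in\R^n$ and $|x-z|\le7$, then some $y\in Y$ satisfies
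\[
\beta(|y-z|)-|x-y|\ge\min\{1,\ 7-|x-z|-\theta^2\}.
\]
\end{lemma}
\begin{proof}
Write $x=z+ru$ with $|u|=1$ and $r\geq0$. Some coordinate of $u$ has modulus at least $1/\sqrt n$. Hence the segment $\{z+su\mid 3/2\le s\le5/2\}$ contains a point with that coordinate in $\Z/\sqrt n$. Rounding the other coordinates to $\theta\Z/\sqrt n$ moves this point by at most $\theta$. The result is
\[
y=z+su+u',\qquad u'\perp u,\quad |u'|\le\theta,\quad 1.49\le s\le2.51 .
\]
Then $|y-z|\in[1,3]$, so $\beta(|y-z|)-|x-y|=7-\Sigma$ with $\Sigma:=|y-z|+|x-y|$. If $r\le4$, then $\Sigma\le s+|r-s|+2\theta\le6$. If $r\ge4$, then
\[
\Sigma\le s+\frac{\theta^2}{2s}+(r-s)+\frac{\theta^2}{2(r-s)}\le r+\theta^2 .
\]
In both cases $|x-y|\le8$, so $y\in Y$.
\end{proof}

The second lemma turns any enclosure of the perturbed dynamics, however irregular, into a strict subsolution of \eqref{emb}.

\begin{lemma}\label{lem:sub}
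Let $\kappa\ge\kappa_0$. Let $E_t\subseteq\X+\delta B$, $t\ge0$, be sets such that every $(\delta,\eps)$-solution of duration $h$ that starts in $E_t$ ends in $E_{t+h}$. Put $Z_t:=\cl(\R^n\setminus E_t)$ and
\[
r_y(t):=\beta(\dist(y,Z_t)),\qquad b_y(t):=g(r_y(t))\qquad(y\in Y).
\]
For the $2n$ linear components put $b_i(t):=\min_\X\phi_i-1$. Then the following hold:
\begin{enumerate}
\item $\{x\in\X\mid B(x,\delta)\subseteq E_t\}\subseteq\rect{b(t)}\subseteq E_t$.
\item The curve $b$ is upper Lipschitz with constant $\ell^3$.
\item $D^-b_i(t)\le e_i(b(t))-\eps$ for all $i$ and all $t>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1. Let $x\in\X$. If $B(x,8)\subseteq E_t$, then $\dist(y,Z_t)\ge8-|x-y|$. Hence $r_y(t)<|x-y|$ for all $y\in Y$, and $x\in\rect{b(t)}$. If $x\notin E_t$, then Lemma \ref{lem:cover} with $z=x$ gives a $y$ with $r_y(t)\ge\beta(|y-x|)>|x-y|$. Hence $x\notin\rect{b(t)}$.

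Part 2. Let $z\in Z_t$, $x\in\X$, $w\in\W$ and $0<h\le t$. We claim that
\begin{equation}\label{back}
|u-F(x,w)|\le\eps\ \text{ and }\ |x-z|+h|u|<8\quad\Longrightarrow\quad z-hu\in Z_{t-h}.
\end{equation}
Indeed, for $z'\notin E_t$ close to $z$, the segment from $z'-hu$ to $z'$, traversed with velocity $u$, is a $(\delta,\eps)$-solution with $\xi\equiv x$. So $z'-hu\notin E_{t-h}$, and we let $z'\to z$.

Now let $h\le\min\{t,1\}$. If $\dist(z,\X)<8-h$, apply \eqref{back} with $x$ nearest to $z$ and $u=F(x,w)$. Otherwise, move $z$ a distance $h$ directly away from the convex set $\X$; the new point is at distance at least $8$ from $\X$, so it lies in $Z_{t-h}$. Either way, $Z_{t-h}$ has a point within $h$ of $z$. Hence $\dist(y,Z_{t-h})\le\dist(y,Z_t)+h$. Both distances lie in $[0,\ell]$, so $b_y(t)\le b_y(t-h)+\ell^3h$. Longer intervals follow by subdivision.

Part 3. Fix $t>0$ and $i$, and let $(x,w)$ attain the minimum defining $e_i(b(t))$. If $P_i(x,b(t))\ge\theta^4/4$, then $e_i(b(t))\ge4\ell^3-\ell\ge\ell^3+\eps$, and Part 2 gives the claim. This covers the linear components, for which $P_i\ge1$.

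It remains to treat $i=y\in Y$ with $P_y(x,b(t))<\theta^4/4$. Let $z\in Z_t$ be nearest to $y$, and put
\[
r:=|x-y|,\qquad s:=|y-z|,\qquad \Delta:=\dist(s,[1,3]).
\]
We first show that $z$, $y$ and $x$ are almost collinear. By \eqref{gineq}, $|r-\beta(s)|\le\theta^2$, and every $y'\in Y$ satisfies
\[
\beta(|y'-z|)-|x-y'|\le r_{y'}(t)-|x-y'|\le\theta^2 .
\]
Lemma \ref{lem:cover} therefore forces $|x-z|\ge7-2\theta^2$. Thus
\begin{equation}\label{chain}
7-2\theta^2\le|x-z|\le r+s\le7+\theta^2-\tfrac12\Delta^2 .
\end{equation}
It follows that $\Delta\le3\theta$, $s\in[0.97,3.03]$ and $r\in[3.9,6.1]$. For the unit vectors $p:=(x-y)/r$ and $q:=(y-z)/s$, \eqref{chain} gives
\[
rs\,|p-q|^2=(r+s)^2-|x-z|^2\le3\theta^2\cdot15 ,
\]
so $|p-q|\le4\theta$.

Put $\lambda:=-(g\circ\beta)'(s)=\beta(s)|\beta'(s)|$. Since $|\beta'(s)+1|=\Delta$, we have $|\lambda-r|\le7\Delta+\theta^2\le22\theta$. Hence $\lambda\ge3$ and
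\begin{equation}\label{normal}
|\lambda q-\nabla\phi_y(x)|=|\lambda q-rp|\le22\theta+28\theta=\eps/2 .
\end{equation}

Finally, take $u:=F(x,w)-\eps q$. As $|x-z|<8$, \eqref{back} applies for small $h>0$ and gives
\[
b_y(t-h)\ge g\big(\beta(|y-z+hu|)\big)=b_y(t)-h\lambda\,q^Tu+o(h).
\]
Using \eqref{normal}, $|F|\le1$ and $P_y\geq0$, we conclude that
\[
D^-b_y(t)\le\lambda q^TF(x,w)-\lambda\eps\le\nabla\phi_y(x)^TF(x,w)+\tfrac12\eps-3\eps\le e_y(b(t))-\eps .\qedhere
\]
\end{proof}

We return to the original units and state the main result. Parts 1--3 are the conclusions of Proposition \ref{prop:AC} for the new sets, and their proof follows \cite{AC20}. Parts 4 and 5 have no counterpart there.

\begin{theorem}\label{thm:main}
Let \eqref{sys} satisfy \eqref{norm}, and let $K\subseteq\X$ be a compact set from which at least one solution exists for all $t\ge0$. For $\delta,\eps\in(0,1]$, form \eqref{emb} with the spherical lifting, of dimension $N\le C_n\delta^{-n}\eps^{1-n}$, and with $\kappa\ge\kappa_0$. Then $a(t):=\Phi^e(t;a^K)$ has the following properties:
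\begin{enumerate}
\item The sets $\rect{a(t)}$ are robustly forward invariant and decrease with $t$.
\item The limit $\aeq:=\lim_{t\to\infty}a(t)$ exists, and $e(\aeq)=0$.
\item The set $\rect{\aeq}$ is robustly forward invariant and uniformly attractive from $\rect{a^K}\supseteq K$.
\item For every $T\ge0$,
\[
\bigcup_{t\ge T}R(t;K)\subseteq\rect{a(T)}\subseteq\bigcup_{t\ge T}R_{\delta,\eps}(t;K),
\]
and consequently
\begin{equation}\label{sandwich}
\Omega(K)\subseteq\rect{\aeq}\subseteq\Omega_{\delta,\eps}(K).
\end{equation}
\item The test $e(a(T))\preceq\eps\one$ holds for some $T\le N\rho\ell^4/\eps$. Whenever it holds, \eqref{sandwich} is true with $a(T)$ in place of $\aeq$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1. Since $a^K\in\cS$, the curve $a$ is nondecreasing. By Proposition \ref{prop:sound}, $R(h;\rect{a(t)})\subseteq\rect{a(t+h)}\subseteq\rect{a(t)}$.

Part 2. A solution $x(t)$ from $K$ that exists for all time satisfies $a(t)\preceq\phi(x(t))$. So $a$ is bounded and converges, and its limit is an equilibrium.

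Part 3. The set $\rect{\aeq}$ is the intersection of the invariant sets $\rect{a(t)}$, so it is invariant. These sets are compact and decreasing, so they eventually lie in any neighborhood of their intersection. They contain $R(t;\rect{a^K})$, which gives uniform attractivity.

Part 4. The left inclusions follow from Proposition \ref{prop:sound} and Parts 1 and 3. For the right inclusions, put $E_T:=\bigcup_{t\ge T}R_{\delta,\eps}(t;K)$. Since $(\delta,\eps)$-solutions can be concatenated, Lemma \ref{lem:sub} applies to this family; let $b$ be the resulting curve.

The lemma also applies to the constant family $E_0$, whose curve is constantly $b(0)$. This gives $\eps\one\preceq e(b(0))$, so $b(0)\in\cS$. Moreover $K\subseteq\rect{b(0)}$, because $K+\delta B\subseteq E_0$. By Lemma \ref{lem:init}, $b(0)\preceq a^K$. Lemma \ref{lem:comp} with $\eta=0$ now gives $b(T)\preceq a(T)$, and so $\rect{a(T)}\subseteq\rect{b(T)}\subseteq E_T$. Intersecting over $T$ proves \eqref{sandwich}.

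Part 5. Each $a_i(t)$ lies in $[b_i(0),\max_\X\phi_i]$, an interval of length at most $\rho\ell^4$. While the test fails, $\sum_ia_i$ grows at a rate greater than $\eps$. This proves the time bound.

If the test holds at $T$, apply Lemma \ref{lem:comp} with $\eta=\eps$ to $b$ and the constant curve $a(T)$. It gives $b(t)\preceq a(T)$ for every $t\ge0$. Hence $\rect{\aeq}\subseteq\rect{a(T)}\subseteq\bigcap_tE_t\subseteq\Omega_{\delta,\eps}(K)$.
\end{proof}

The procedure is to solve \eqref{init} and then to solve \eqref{emb} from its limit. Part 4 with $T=0$ is also a converse statement: if the $(\delta,\eps)$-solutions from $K+\delta B$ avoid an unsafe set, then the point $a^K\in\cS$ certifies safety.

\begin{remark}
Exact global minimization is unnecessary. The expression minimized in \eqref{emb} is Lipschitz in $(x,w)$, uniformly in $a$. Minimizing over a sufficiently fine finite subset of $\X\times\W$ and subtracting $\eps/2$ thus gives a piecewise affine, cooperative, $\kappa$-Lipschitz field $\tilde e$ with $e-\frac\eps2\one\preceq\tilde e\preceq e$. Proposition \ref{prop:sound} needs only the upper bound, and Lemma \ref{lem:sub} retains a margin of $\eps/2$. Theorem \ref{thm:main} therefore holds for $\tilde e$, with $\eps/2$ in the test and the time bound of Part 5.
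\end{remark}

Two corollaries follow. The first converts \eqref{sandwich} into a distance bound.

\begin{corollary}\label{cor:conv}
In Theorem \ref{thm:main}, put $A:=\Omega(K)$. Suppose $K\cup A$ has a neighborhood $U$ in $\X$ from which all solutions exist for all time and from which $A$ is uniformly attractive. Then $d_H(\rect{\aeq},A)\to0$ as $\delta,\eps\to0$.

Suppose also that, for some $M,\mu>0$, all solutions from $U$ satisfy $\dist(x(t),A)\le M\exp(-\mu t)\dist(x(0),A)$. Then $d_H(\rect{\aeq},A)=O(\delta+\eps)$, which is $O(N^{-1/(2n-1)})$ when $\delta=\eps$. The implied constants depend on the system and on $K$.
\end{corollary}
\begin{proof}
Let $r>0$ be so small that $U$ contains all points of $\X$ within $r$ of $K\cup A$. Choose $T>0$ with $R(t;U)\subseteq A+\frac r2B$ for $t\ge T$. Take $\delta,\eps$ so small that the bound \eqref{shadow} is at most $r/2$ on $[0,2T]$.

Projection onto $\X$ does not increase the distance to a subset of $\X$. Hence a $(\delta,\eps)$-solution that is within $r$ of $K\cup A$ at time $t_0$ is within $r$ of $A$ on $[t_0+T,t_0+2T]$. By induction, $R_{\delta,\eps}(t;K)\subseteq A+rB$ for all $t\ge T$. Convergence follows from \eqref{sandwich}.

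For the rate, fix one such $r$ and choose $T'>0$ with $M\exp(-\mu T')\le1/2$. Let $\sigma(t)$ be the supremum of $\dist(\cdot,A)$ on $R_{\delta,\eps}(t;K)$. By \eqref{shadow}, $\sigma(t+T')\le\sigma(t)/2+C(\delta+\eps)$ for $t\ge T$, where $C$ depends only on $L$ and $T'$. Thus $\limsup_{t\to\infty}\sigma(t)\le2C(\delta+\eps)$. Now use \eqref{sandwich} and \eqref{dim}.
\end{proof}

The second corollary compares Theorem \ref{thm:main} with Proposition \ref{prop:AC} directly. It needs no stability assumption.

\begin{corollary}\label{cor:AC}
Let $(x(t),\widehat x(t))$ satisfy the hypothesis of Proposition \ref{prop:AC} for some decomposition function, with an initial hyperrectangle that has nonempty interior. Take this hyperrectangle as both $\X$ and $K$, scale as in \eqref{norm}, and let $\kappa\ge\max\{\kappa_0,L\}$. Then Theorem \ref{thm:main} applies,
\[
\rect{a(t)}\subseteq[x(t),\widehat x(t)]\ \text{ for all }t\geq0,\qquad \rect{\aeq}\subseteq[x_{\rm eq},\widehat x_{\rm eq}],
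\]
and $d_H(\rect{\aeq},\Omega(\X))\to0$ as $\delta,\eps\to0$.
\end{corollary}
\begin{proof}
Put $b(t):=(x(t),-\widehat x(t))$. By Special Case \ref{sc}, $\dot b\preceq e^\square(b)$ and $0\preceq e^\square(b(0))$. The second inequality is Nagumo's condition \cite{Bl} on the faces of $\X$, so the system is forward complete.

Let $a^\square$ denote the first $2n$ components of $a$. Adding components to a lifting can only increase $P_i$, so $e_i(a)\ge e^\square_i(a^\square)$ for $i\le2n$. Appending sufficiently negative entries to $b(0)$ thus gives a point of $\cS$ whose set is $\X$. Hence $b(0)\preceq a^\square(0)$ by Lemma \ref{lem:init}. Lemma \ref{lem:comp}, applied to $e^\square$, gives $b(t)\preceq a^\square(t)$, which proves the inclusions. Convergence is Corollary \ref{cor:conv} with $U=\X$.
\end{proof}

\begin{example}
Before scaling, consider
\[
\dot x=(w-|x|^2)\,x+(-x_2,\,x_1),\qquad \X=[-3,3]^2,\quad \W=[1,4],
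\]
with $K=\{x\in\X\mid|x|\ge1/2\}$. The field points inward on the boundary of $\X$, and $r=|x|$ obeys $\dot r=(w-r^2)r$. Hence $\Omega(K)$ is the annulus $1\le|x|\le2$. On $U=\{x\in\X\mid|x|>1/4\}$, the distance to this annulus decays exponentially at rate at least $1/4$.

Every convex set containing the annulus contains the origin. Hyperrectangles and convex polytopes therefore have Hausdorff error at least $1$, however many faces are used. Corollary \ref{cor:conv} gives invariant and attractive sets with error $O(N^{-1/3})$.
\end{example}

\section{A Lower Bound for Dynamics-Independent Liftings}

Locating a set to accuracy $\delta$ suggests $\delta^{-n}$ variables. In this section we show that the further factor $\eps^{1-n}$ in \eqref{dim} cannot be avoided. The following definition asks only for valid enclosures that are accurate in the limit.

\begin{definition}\label{def:complete}
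An arbitrary map $\phi:\X\to\R^N$ is \emph{$(\delta,\eps)$-complete} if, for every forward complete Lipschitz system satisfying \eqref{norm} and every nonempty compact $K\subseteq\X$, there is a map $a:[0,\infty)\to\R^N$ such that, for all $t,h\ge0$,
\begin{equation}\label{complete}
K\subseteq\rect{a(0)},\qquad R(h;\rect{a(t)})\subseteq\rect{a(t+h)},\qquad \bigcap_{s\ge0}\rect{a(s)}\subseteq\Omega_{\delta,\eps}(K).
\end{equation}
\end{definition}

Neither $\phi$ nor $a$ needs to be continuous, and $a$ need not be monotone. The spherical lifting is $(\delta,\eps)$-complete by Proposition \ref{prop:sound} and Theorem \ref{thm:main}.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $0<\delta\le1/400$ and $0<\eps\le1/4$. Every $(\delta,\eps)$-complete lifting has
\[
N\ge c_n\,\delta^{-n}\eps^{1-n},
\]
where $c_n>0$ depends only on $n$. This remains true if Definition \ref{def:complete} is restricted to systems with a scalar disturbance.
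\end{theorem}
\begin{proof}
Put $\Lambda:=100\delta\,\Z^n\cap[100\delta,1-100\delta]^n$ and $K:=\Lambda+\delta B$. Let $\cN$ be a maximal set of unit vectors with pairwise distances at least $9\sqrt n\,\eps$. Then $|\Lambda|\ge(200\delta)^{-n}$, and a covering argument gives $|\cN|\ge c_n'\eps^{1-n}$. We assign a different component of $\phi$ to each pair $(\zeta,\nu)\in\Lambda\times\cN$.

Part 1 (test systems). Fix $(\zeta,\nu)$. Let $G$ be the distance to the closed $(n-1)$-dimensional disc of radius $20\delta$ that is orthogonal to $\nu$ and centered at $\zeta-20\delta\nu$. Then $G(\zeta)=20\delta$, and $\nabla G=\nu$ on $B(\zeta,3\delta)$. The map $G\nabla G$ is the identity minus the projection onto a convex set, so it is $1$-Lipschitz.

Choose Lipschitz functions $\alpha$ and $\chi$ with values in $[0,1]$ as follows. The function $\alpha$ is $1$ on $[9\delta,31\delta]$ and $0$ outside $[5\delta,40\delta]$. The function $\chi$ is $1$ on $B(\zeta,\delta)$ and $0$ outside $B(\zeta,2\delta)$. Let $\omega:[0,1]\to\nu^\perp\cap\frac12B$ be a Lipschitz curve through the points $\pm\frac12u_1,\dots,\pm\frac12u_{n-1}$, where the $u_j$ form an orthonormal basis of $\nu^\perp$. With $\W=[0,1]$, define
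\[
F(x,w):=\alpha(G(x))\Big[(1-\chi(x))\nabla G(x)+\chi(x)\big(2\eps\nu+\omega(w)\big)\Big],
\]
read as zero where $\alpha(G(x))=0$. This field is Lipschitz, satisfies $|F|\le1$, and vanishes outside $B(\zeta,70\delta)$. In particular, the system is forward complete.

Consider a $(\delta,\eps)$-solution at a time when $10\delta\le G(z)\le30\delta$. Then $\alpha(G(\xi))=1$. If $\chi(\xi)>0$, then $\nabla G(z)=\nabla G(\xi)=\nu$. Otherwise $F(\xi,w)=\nabla G(\xi)$, which makes an angle of at most $\arcsin(1/10)$ with $\nabla G(z)$. In both cases $\nabla G(z)^TF(\xi,w)\ge2\eps$, so $G(z)$ grows at rate at least $\eps$. Since $G\ge18\delta$ on $K+\delta B$, we get $G(z(t))\ge30\delta$ for $t\ge12\delta/\eps$. Hence
\begin{equation}\label{miss}
\Omega_{\delta,\eps}(K)\cap B(\zeta,\delta)=\emptyset .
\end{equation}

Part 2 (exit times). Let $a$ satisfy \eqref{complete} for this system. Define, with values in $[0,\infty]$,
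\[
\tau_i(x):=\inf\{t\ge0\mid a_i(t)>\phi_i(x)\},\qquad \tau(x):=\min_i\tau_i(x).
\]
Thus $\tau(x)=\inf\{t\geq0\mid x\notin\rect{a(t)}\}$. Let $O_\zeta$ be the open ball of radius $\eps\delta/2$ about $\zeta$. By \eqref{miss}, $\tau$ is finite on $O_\zeta$. For $x\in O_\zeta$, choose an index $i=i_{\zeta,\nu}(x)$ with $\tau_i(x)=\tau(x)$. Define the open cone $C_\nu:=\{u\mid\nu^Tu>4\sqrt n\,\eps|u|\}$. We claim that
\begin{equation}\label{ascent}
\phi_i(x')>\phi_i(x)\quad\text{if }x'\in O_\zeta\cap(x+C_\nu),\ \text{ or if }x'\in O_{\zeta'}\text{ with }\zeta'\in\Lambda\setminus\{\zeta\}.
\end{equation}
Since $\tau_i$ is a nondecreasing function of $\phi_i$, it suffices to show that $\tau(x')>\tau(x)$. In the second case $x'$ is a stationary point in $K$, so $\tau(x')=\infty$.

In the first case, put $h:=\nu^T(x'-x)/(2\eps)\in(0,\delta/2)$. Then $x'-x=h(2\eps\nu+u)$ with $u\perp\nu$ and $|u|<1/(2\sqrt n)$. So $u$ is a convex combination of the points $\pm\frac12u_j$. A piecewise constant input therefore steers $x$ to $x'$ in time $h$, and the path stays in $B(\zeta,\delta)\subseteq K$ because its speed is at most one.

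For $t\le h$, the point $x'$ is reached from $K$ in time $t$. For $h\le t<\tau(x)+h$, it is reached from $x\in\rect{a(t-h)}$ in time $h$. By \eqref{complete}, $x'\in\rect{a(t)}$ in both ranges. Hence $\tau(x')\ge\tau(x)+h$, which proves \eqref{ascent}.

Part 3 (counting). Fix $\zeta$, an index $i$, and distinct $\nu,\nu'\in\cN$. The open cone $Q:=C_\nu\cap(-C_{\nu'})$ contains $\nu-\nu'$, because $\nu^T(\nu-\nu')=\nu'^T(\nu'-\nu)=|\nu-\nu'|^2/2$. Consider
\[
H:=\{x\in O_\zeta\mid i_{\zeta,\nu}(x)=i_{\zeta,\nu'}(x)=i\}.
\]
If $x,x'\in H$ and $x'-x\in Q$, then \eqref{ascent} gives both $\phi_i(x')>\phi_i(x)$ and $\phi_i(x)>\phi_i(x')$, which is impossible. So for each $x\in H$, the open set $x+Q$ misses $H$ and has $x$ in its closure. Hence $H$ is nowhere dense.

There are finitely many such sets, so we can choose $x_\zeta\in O_\zeta$ outside all of them. The indices $i_{\zeta,\nu}(x_\zeta)$, $\nu\in\cN$, are then distinct. Moreover, for $i=i_{\zeta,\nu}(x_\zeta)$, \eqref{ascent} shows that $x_\zeta$ is the unique minimizer of $\phi_i$ on $\{x_{\zeta'}\mid\zeta'\in\Lambda\}$. The index thus determines $\zeta$, and then $\nu$. Therefore $N\ge|\Lambda|\,|\cN|$.
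\end{proof}

\begin{remark}
Translates of solutions by at most $\delta$ are $(\delta,\eps)$-solutions, so $\Omega(K)+\delta B\subseteq\Omega_{\delta,\eps}(K)$ for every $\eps$. Letting $\eps\to0$ in Theorem \ref{thm:lower} shows that, for $n\geq2$, no finite lifting achieves Hausdorff accuracy $1/400$ for all systems at once. The perturbed set in \eqref{sandwich} therefore cannot be replaced by a fixed small neighborhood of $\Omega(K)$.
\end{remark}

\begin{remark}
Theorem \ref{thm:lower} does not apply to a lifting designed for one system, which may contain a Lyapunov function and be much smaller. Also, the test systems have Lipschitz constants of order $1/\delta$. We do not determine the best exponent for a class with a common Lipschitz bound.
\end{remark}

\section{Case Study: Sparse Networks}

An appealing feature of \eqref{boxsys} is that its dimension is linear in $n$. We now apply Theorem \ref{thm:main} locally to keep this feature for a class of networks.

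Let \eqref{sys} be forward complete on $\X=[0,1]^n$ and $C^1$ in $x$. In place of $|F|\le1$, assume $|F_j|\le1$ for each $j$. Suppose there is a graph on $\{1,\dots,n\}$, of degree at most $\Gamma$, such that $F_j$ depends only on $w$, $x_j$ and the states of the neighbors of $j$. Suppose also that, for some $\mu,M>0$ and all $j,x,w$,
\begin{equation}\label{dd}
\frac{\partial F_j}{\partial x_j}+\sum_{l\ne j}\Big|\frac{\partial F_j}{\partial x_l}\Big|\le-\mu,\qquad
\sum_l\Big|\frac{\partial F_j}{\partial x_l}\Big|\le M .
\end{equation}

Even here, Proposition \ref{prop:AC} overestimates the ranges of the coordinates. For
\[
\dot x_1=w-x_1,\qquad \dot x_2=w-x_2,\qquad \dot x_3=\tfrac12-x_3+\tfrac14(x_1-x_2),\qquad \W=[0,1],
\]
we have $\Omega(\X)=\{(s,s,\frac12)\mid0\le s\le1\}$. An invariant hyperrectangle containing this set has $[0,1]$ as its first two sides, so its third side must contain $[\frac14,\frac34]$.

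\begin{theorem}\label{thm:net}
Under the assumptions of this section, let $\gamma\in(0,1)$. There are a lifting with at most $Cn$ linear and quadratic components, a Lipschitz cooperative embedding system, and a trajectory $a(t)$ with $\rect{a(0)}=\X$, for which Parts 1--3 of Theorem \ref{thm:main} hold with $K=\X$. For each $i$, the projections of $\rect{\aeq}$ and $\Omega(\X)$ onto the $i$th coordinate are within Hausdorff distance $\gamma$. The constant $C$ depends only on $\gamma,\Gamma,\mu,M$.
\end{theorem}

The proof truncates the network using exponential decay of influence, a familiar device for networked systems; see, e.g., \cite{QWL}.

\begin{proof}
Put $\vartheta:=(1+\mu/(2M))^{-1}$. Choose an integer $k\geq0$ and a time $T$ with $\vartheta^{k+1}\le\gamma/2$ and $\exp(-\mu T/2)\le\gamma/2$. For a node $i$, let $k_j$ be the graph distance from $i$ to $j$, and put $I:=\{j\mid k_j\le k\}$. Then $|I|\le n_0:=(\Gamma+1)^k$.

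Regard the equations for $x_I$ as a subsystem whose disturbances are $w$ and the states $x_l\in[0,1]$, $l\notin I$. It is forward complete, since it inherits Nagumo's condition on each face. Its speed is at most $\sqrt{n_0}$, and its constant $L$ is at most $M\sqrt{n_0}$. Rescale time by $\sqrt{n_0}$, apply Theorem \ref{thm:main} with $K=[0,1]^I$, and return to the original time. Choose $\delta=\eps$ so that the error \eqref{shadow} over a duration $T$ is at most $\gamma/2$. This choice depends only on $\gamma,\Gamma,\mu,M$, and by \eqref{dim} so does the resulting bound $C$ on the dimension.

Stack the $n$ liftings and the $n$ uncoupled embedding systems. Every solution of the network projects to a solution of every subsystem. So Proposition \ref{prop:sound} holds for the stacked system, and Parts 1--3 follow as before. In particular, $\Omega(\X)\subseteq\rect{\aeq}$.

Conversely, let $\bar x\in\rect{\aeq}$ and fix $i$. By Part 4 of Theorem \ref{thm:main}, $\bar x_I$ is the endpoint of a $(\delta,\eps)$-solution of the $i$th subsystem of duration at least $T$. Applying \eqref{shadow} to its last $T$ time units gives a subsystem solution $y_I$ with $|y_i(T)-\bar x_i|\le\gamma/2$. Denote its disturbances by $w$ and $y_l$, $l\notin I$. Let $x$ solve the full network with input $w$ and $x(0)\in\Omega(\X)$. By continuous dependence on initial states, the nonempty set $\Omega(\X)$ is robustly forward invariant, so $x(T)\in\Omega(\X)$.

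Put $V:=\max_{j\in I}\vartheta^{k_j}|y_j-x_j|$. Suppose $V>\vartheta^{k+1}$ and $j$ attains the maximum. Then every neighbor $l$ of $j$ satisfies $\vartheta^{k_j}|y_l-x_l|\le V/\vartheta$. For $l\in I$ this follows from $k_l\le k_j+1$, and for $l\notin I$ from $k_j=k$ and $|y_l-x_l|\le1$. The mean value theorem and \eqref{dd} give, at almost all such times,
\[
\dot V\le\big(-\mu+(\vartheta^{-1}-1)M\big)V=-\tfrac\mu2V .
\]
Since $V(0)\le1$, we get $V(T)\le\max\{\vartheta^{k+1},\exp(-\mu T/2)\}\le\gamma/2$. Hence $|\bar x_i-x_i(T)|\le\gamma$.
\end{proof}

\section{Conclusion}

For Lipschitz systems of bounded speed on a hyperrectangle, a fixed quadratic lifting gives the equilibrium method of \cite{AC20} an accuracy guarantee. We have shown that
(a) if some solution from the initial set remains in the hyperrectangle, an equilibrium of the lifted embedding system yields an invariant, attractive set between the minimal attractive sets of the true and perturbed dynamics;
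(b) for $n\geq2$, its dimension has the optimal order among liftings that serve the whole class; and
(c) for the sparse, diagonally dominant networks considered above, a dimension linear in $n$ gives any fixed coordinatewise accuracy.
The constants are large and have not been optimized, and we make no claim about practical running times.

\end{document}
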